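# Entropy of the absolute convex hull of tensors for arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi$ be a bounded subset of a Hilbert space and let $\mathcal F_d$ be the absolute convex hull of the $d$-fold tensor products of its elements. Van de Geer bounded the entropy of $\mathcal F_d$ when $\Psi$ has polynomial covering numbers and good linear approximations. We show that neither assumption is needed to pass from one factor to $d$ factors. If $\mathcal F_1$ has entropy $O(\epsilon^{-p})$ with $0<p<2$, then $\mathcal F_d$ has entropy $O(\epsilon^{-p}\log^{d-1+p}(1/\epsilon))$. For every $d\ge3$ the exponent $d-1+p$ is best possible.

More generally, for $d\ge3$ we find the largest possible order of the entropy of $\mathcal F_d$, given bounds on the entropy of $\mathcal F_1$, the linear approximations of $\Psi$ and the entropy of $\Psi$. Van de Geer's bound is a special case. For $d=2$ our bounds are shown to be sharp in part of the parameter range. As an application we obtain the exact order for products of functions from a Nikol'skii ball.

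*MSC:* 41A46, 41A25, 60G15.
*Keywords:* absolute convex hull, entropy, Gaussian width, linear approximation, tensor.

## 1. Introduction

Let $\Psi$, the dictionary, be a bounded subset of a real separable Hilbert space $\mathbb H$. Put
$$X_d:=\{\psi_1\otimes\cdots\otimes\psi_d:\ \psi_i\in\Psi\}\subset\mathbb H^{\otimes d},\qquad \mathcal F_d:=\overline{\rm absconv}(X_d).$$
We ask how much larger the entropy $\mathcal H(\epsilon,\mathcal F_d)$ can be than $\mathcal H(\epsilon,\mathcal F_1)$.

Van de Geer [16] answers this under two assumptions. The first is that nested linear spaces of dimension proportional to $2^k$ approximate $\Psi$ within $O(2^{-k/W})$. The second is that the covering numbers of $\Psi$ are polynomial in $1/\epsilon$. With $p=2W/(2+W)$, her result is
$$\mathcal H(\epsilon,\mathcal F_d)\lesssim\epsilon^{-p}\log^{d-1+p/2}(1/\epsilon).\tag{1}$$
For heaviside functions this is the bound of Blei, Gao and Li [4]. Bilyk, Neumayer and Ullrich [2] recently solved the small ball problem for the Brownian sheet, and by duality [1] their theorem shows that (1) is attained in that example. So the order in (1) cannot be improved under the assumptions of [16].

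Those assumptions essentially restrict $\Psi$ to be a parametric family. We prove that, for every dictionary and every $0<p<2$,
$$\mathcal H(\epsilon,\mathcal F_1)\lesssim\epsilon^{-p}\quad\Longrightarrow\quad\mathcal H(\epsilon,\mathcal F_d)\lesssim\epsilon^{-p}\log^{d-1+p}(1/\epsilon),\tag{2}$$
and that (2) is optimal for all $d\ge3$. In particular, the Brownian sheet is not the worst case. Theorem 4.1 contains both (1) and (2), and Theorem 5.1 shows that all its exponents are sharp for $d\ge3$. For $d=2$ we do not determine the best exponent in (2); it lies between $1+p/2$ and $1+p$.

**Example 1.** Suppose that $U_1,\dots,U_d$ are independent given a latent variable, with conditional densities in a family $\Psi\subset L_2(\mu)$. Their joint density belongs to $\mathcal F_d$. If $\Psi$ is a convex smoothness class with entropy of order $\epsilon^{-p}$, its covering numbers are exponential and (1) does not apply, but (2) does.

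**Example 2.** Let $\Psi$ be a ball of the Nikol'skii space $B^r_{1,\infty}$, $r>1/2$. For $d\ge3$ we find that the entropy of $\mathcal F_d$ has exact order $\epsilon^{-1/r}\log^{d-1+1/r}(1/\epsilon)$.

The proofs build on the following earlier ideas.

- We split tensors into hyperbolic layers as in [16] and [7], and estimate the Gaussian width of a layer by Chevet's comparison argument [6].
- To construct linear approximations from entropy, we adapt the martingale method of Eldan and Lehec [8]. Paouris and Pathak [12] used this method to obtain the optimal mean width of convex bodies; see also Bizeul [3].
- Our lower bound is a second moment argument for Gaussian likelihood ratios, as is that of [2]. We apply it to new dictionaries whose elements choose their location afresh at different resolution levels.

### 1.1. Organization of the paper

Section 2 fixes the notation and the conditions. Section 3 relates entropy to linear approximation. The upper bounds for tensors are in Section 4 and the lower bounds in Section 5. Section 6 treats Example 2, and Section 7 lists what remains open. The proofs occupy Sections 8–10.

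## 2. Notation and definitions

Let $T$ be a subset of a Hilbert space with closed unit ball $\mathbb B$. We write ${\rm rad}(T):=\sup_{x\in T}\|x\|$. The entropy $\mathcal H(\epsilon,T)$ is the logarithm of the least number of closed balls of radius $\epsilon$, with arbitrary centers, that cover $T$. For a finite-dimensional linear space $\mathcal V$, the projection of $T$ on its orthocomplement is $T^{\mathcal V^\perp}$. Following [16], the $\epsilon$-approximation of $T$ is
$$M(\epsilon,T):=\min\{\dim\mathcal V:\ {\rm rad}(T^{\mathcal V^\perp})\le\epsilon\}.$$

The relation $f\lesssim g$ means $f\le Cg$, for all small $\epsilon$ when $\epsilon$ is the variable. We write $f\asymp g$ if also $g\lesssim f$. In the upper bounds, constants depend only on $d$, ${\rm rad}(\Psi)$, and the exponents and constants in the hypotheses. They do not depend on $\dim\mathbb H$, so matrices and function spaces are covered together.

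The Gaussian width is $w(T):=\mathbb E\sup_{x\in T}|\langle G,x\rangle|$, where $G$ is standard Gaussian. In infinite dimensions one takes the supremum of this quantity over finite subsets of $T$. The width is subadditive under sums of sets, is unchanged by taking the closed absolute convex hull, and does not increase under linear contractions. We use the following classical facts [9].

- *Sudakov:* $\epsilon^2\mathcal H(\epsilon,T)\le Cw(T)^2$.
- *Dudley:* if $T=-T$, then $w(T)\le C\int_0^{{\rm rad}(T)}\sqrt{\mathcal H(u,T)}\,du$.
- *Sudakov–Fernique:* if one centered Gaussian process has smaller $L_2$-increments than another, its expected supremum is no larger.

We also use the Gaussian Poincaré inequality ${\rm Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$.

Throughout, $W>0$ and $p\in(0,2)$ are related by
$$1/p=1/2+1/W.$$
For $a,b\ge0$ and $\beta\ge1$, consider the conditions
$$\mathcal H(\epsilon,\mathcal F_1)\lesssim\epsilon^{-p}\log^{pa}(1/\epsilon),\tag{A}$$
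$$M(\epsilon,\Psi)\lesssim\epsilon^{-W}\log^{Wb}(1/\epsilon),\tag{B}$$
$$\mathcal H(\epsilon,\Psi)\lesssim\log^\beta(1/\epsilon).\tag{C}$$

## 3. From entropy to $\epsilon$-approximations and back

**Theorem 3.1.** *Assume (A). For every $n\ge2$ there is a linear space $\mathcal V$ of dimension at most $Cn$ with*
$${\rm rad}(\Psi^{\mathcal V^\perp})\le Cn^{-1/W}\log^an,\qquad w(\Psi^{\mathcal V^\perp})\le Cn^{-1/W}\log^{a+1/2}n.$$

**Remark 3.1.** The first bound says that (A) implies (B) with $b=a$. Estimates of this kind are known; see [15]. The second bound is a counterpart of the mean width theorem of [12], and we give a direct proof. The classical estimate ([13, Theorem 9.1], see also [10]) has $\log^{a+1}n$ here, which would not give (2).

In the other direction we use local entropy, as in [16] and [17].

**Lemma 3.2.** *Let $K$ be bounded and $\lambda,\theta\ge0$. Suppose that for every $L\in\mathbb N$ there is a linear space $\mathcal W_L$ with*
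$$\dim\mathcal W_L\le C2^LL^\lambda,\qquad w(K^{\mathcal W_L^\perp})\le C2^{-L/W}L^{\lambda/2+\theta}.$$
*Then $\mathcal H(\epsilon,K)\lesssim\epsilon^{-p}\log^{\lambda+p\theta}(1/\epsilon)$.*

## 4. Entropy bounds for tensors

**Theorem 4.1.** *Let $d\ge2$. The bound*
$$\mathcal H(\epsilon,\mathcal F_d)\lesssim\epsilon^{-p}\log^{d-1+p\theta}(1/\epsilon)$$
*holds*

*(i) with $\theta=da+1$, under (A) alone;*

*(ii) with $\theta=(d-1)b+a+1$, under (A) and (B);*

*(iii) with $\theta=db+\beta/2$, under (B) and (C).*

Part (i) with $a=0$ is (2). Part (iii) with $b=0$ and $\beta=1$ is (1). Part (iii) is a modest extension of [16]. The main content is in (i) and (ii), where $\Psi$ may be as large as $\mathcal F_1$.

**Remark 4.1.** The factors may come from different dictionaries that satisfy the same conditions. One applies the theorem to their union in the direct sum of the Hilbert spaces.

If linear approximation is better by a power than (A) guarantees, the logarithmic exponent no longer grows with $d$.

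**Theorem 4.2.** *Assume (A), and that $M(\epsilon,\Psi)\lesssim\epsilon^{-W'}$ for some $0<W'<W$. Then for every $d\ge2$,*
$$\mathcal H(\epsilon,\mathcal F_d)\lesssim\epsilon^{-p}\log^{pa+p/2}(1/\epsilon).$$

## 5. Lower bounds

By Remark 3.1 there is no loss in taking $b\le a$. When all three conditions hold, Theorem 4.1 gives $\theta=db+\min\{1+a-b,\beta/2\}$.

**Theorem 5.1.** *Let $0<p<2$, $0\le b\le a$ and $\beta\ge1$. Put*
$$\theta_d:=\begin{cases}db+\min\{1+a-b,\ \beta/2\},&d\ge3,\\ 2b+\min\{1+a-b,\ \beta/2,\ \tfrac12+2(a-b)\},&d=2.\end{cases}$$
*For every $d\ge2$ there is a dictionary that satisfies (A), (B) and (C), and has*
$$\mathcal H(\epsilon,\mathcal F_d)\gtrsim\epsilon^{-p}\log^{d-1+p\theta_d}(1/\epsilon).$$

Thus for $d\ge3$ each part of Theorem 4.1 is sharp: take $b=a$ in (i), and take the remaining unused parameter large. For $d=2$, part (iii) is sharp, and so is (ii) when $a\ge b+1/2$. In the other cases with $d=2$, the two bounds differ by a factor of at most $\log^{p/2}(1/\epsilon)$.

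## 6. Nikol'skii balls and Vitali total variation

Let $\{e_{k,v}:k\ge0,\ v\in\{0,1\}^k\}$ be an orthonormal system, let $r>1/2$, and put
$$\Psi^r:=\Big\{\sum_{k,v}f_{k,v}e_{k,v}:\ \sum_v|f_{k,v}|\le2^{-k(r-1/2)}\text{ for all }k\Big\}.$$
For sufficiently regular periodic wavelets on $[0,1]$, this is the set of mean zero functions in the unit ball of $B^r_{1,\infty}$, with the wavelet norm.

**Corollary 6.1.** *For $\Psi=\Psi^r$ and $d\ge3$,*
$$\mathcal H(\epsilon,\mathcal F_d)\asymp\epsilon^{-1/r}\log^{d-1+1/r}(1/\epsilon).$$

For an integer $r$, compare this with functions of bounded $r$-th order variation. In one variable both classes have entropy of order $\epsilon^{-1/r}$. The tensor products of the second class generate the functions of bounded $r$-th order Vitali total variation, whose logarithmic exponent is at most $d-1+1/(2r)$ by [16]. Taking tensor products therefore separates the two classes.

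## 7. Conclusion

A polynomial entropy bound for $\mathcal F_1$ with exponent $p<2$ passes to $\mathcal F_d$ without any further assumption. For $d\ge3$ the loss is $\log^{d-1+p}(1/\epsilon)$ in the worst case.

For $p>2$ there is no loss. Indeed, $\mathcal H(\epsilon,\mathcal F_1)\lesssim\epsilon^{-p}$ immediately gives $\mathcal H(\epsilon,X_d)\lesssim\epsilon^{-p}$, and for $p>2$ such a bound is inherited by the absolute convex hull in a Hilbert space [5].

We have not treated $p=2$, and we do not claim that Theorem 4.2 is sharp. The main question left open is whether $1+p$ can be replaced by $1+p/2$ in (2) when $d=2$.

## 8. Proofs for the results of Section 3

For a compact symmetric convex set $K\subset\mathbb R^D$, let $R(g)$ be the point of $K$ nearest to $g$. The map $R$ is odd and 1-Lipschitz. It is the gradient of the convex function $g\mapsto\max_{x\in K}(\langle g,x\rangle-\|x\|^2/2)$. So, almost everywhere, $\nabla R$ is symmetric and $0\preceq\nabla R\preceq I$. Define
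$$J(K):=\mathbb E\nabla R(G)=\mathbb E[R(G)G^T],$$
where the equality is Gaussian integration by parts.

**Lemma 8.1.** *If $J(K)\preceq I/4$ and ${\rm tr}\,J(K)\le m$ with $m\ge2$, then ${\rm rad}(K)\le4m$ and $w(K)\le Cm\sqrt{\log m}$.*

**Proof.** Let $h(g):=\max_{x\in K}\langle g,x\rangle$ and $F(g):=g-R(g)$. The nearest point property gives $h(F(g))=\langle F(g),R(g)\rangle\le\langle g,R(g)\rangle$. Hence
$$\mathbb Eh(F(G))\le m.\tag{3}$$
For $x\in K$, the Poincaré inequality and $(\nabla R)^2\preceq\nabla R$ give $\mathbb E\langle x,R(G)\rangle^2\le\|x\|^2/4$. Therefore
$$m\ge\mathbb E|\langle x,F(G)\rangle|\ge(\sqrt{2/\pi}-1/2)\|x\|\ge\|x\|/4,$$
which is the first claim.

For the second, let $(B_t)$ be a standard Brownian motion in $\mathbb R^D$, and let $\mathbb E_t$ denote conditioning on its past up to time $t$. Put $F_t:=\mathbb E_tF(B_1)$ and $J_t:=\mathbb E_t\nabla R(B_1)$. For $t\le1/2$ these martingales are smooth functions of $(t,B_t)$, and Itô's formula gives
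$$F_t=\int_0^t(I-J_u)\,dB_u,\qquad dJ_t=\sum_iU_{i,t}\,dB_t^i.$$
Here $U_{i,t}=(1-t)^{-1/2}\mathbb E_t[\zeta_i\nabla R(B_1)]$ with $\zeta=(B_1-B_t)/\sqrt{1-t}$. The $\zeta_i$ are conditionally orthonormal, so Bessel's inequality gives
$$\sum_i\|U_{i,t}v\|^2\le2\mathbb E_t\|\nabla R(B_1)v\|^2\le2v^TJ_tv.$$
That is, $\sum_iU_{i,t}^2\preceq2J_t$.

Set $\lambda:=8\log(32m)$ and $Y_t:={\rm tr}(e^{\lambda J_t}-I)$. For symmetric matrices $J$ and $U$, written in an eigenbasis of $J$ with eigenvalues $x_i$,
$$\frac{d^2}{du^2}{\rm tr}\,e^{\lambda(J+uU)}\Big|_{u=0}=\lambda\sum_{i,j}\frac{e^{\lambda x_i}-e^{\lambda x_j}}{x_i-x_j}U_{ij}^2\le\lambda^2{\rm tr}(e^{\lambda J}U^2).$$
The quotient is read as a derivative when $x_i=x_j$. Also, $xe^{\lambda x}\le2(e^{\lambda x}-1)$ on $[0,1]$. So the drift of $Y_t$ is at most $\lambda^2{\rm tr}(J_te^{\lambda J_t})\le2\lambda^2Y_t$, and $e^{-2\lambda^2t}Y_t$ is a nonnegative supermartingale. By convexity of $e^{\lambda x}-1$ on $[0,1/4]$, we have $Y_0\le4me^{\lambda/4}$.

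Let $t_0:=1/(16\lambda)$ and $\tau:=t_0\wedge\inf\{t:\|J_t\|_{\rm op}\ge1/2\}$. On $\{\tau<t_0\}$ we have $Y_\tau\ge e^{\lambda/2}/2$. Optional stopping gives
$$\mathbb P(\tau<t_0)\le8m\,e^{\lambda/4+\lambda/8-\lambda/2}=1/4.$$
Now apply $\mathbb Eh(\cdot)$ to the identity
$$B_{t_0}=F_\tau+\int_0^\tau J_u\,dB_u+(B_{t_0}-B_\tau).$$
The left side gives $\sqrt{t_0}\,w(K)$. By Jensen's inequality and (3), the first term on the right contributes at most $m$. By the strong Markov property, the last contributes at most $\frac14\sqrt{t_0}\,w(K)$.

For the middle term, put $\Gamma_u:=2J_u\mathbf 1\{u\le\tau\}$, so that $0\preceq\Gamma_u\preceq I$. Let $B'$ be an independent Brownian motion. By Lévy's characterization, both vectors
$$\int_0^{t_0}\Gamma_u\,dB_u\pm\int_0^{t_0}(I-\Gamma_u^2)^{1/2}\,dB_u'$$
have law $N(0,t_0I)$. Their sum is four times the middle term, which therefore contributes at most $\frac12\sqrt{t_0}\,w(K)$.

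Altogether $w(K)\le4m/\sqrt{t_0}=16m\sqrt\lambda$. ∎

We reach the situation of Lemma 8.1 by a fixed point argument. Brouwer's theorem was also used to find positions of convex bodies in [11].

**Proof of Theorem 3.1.** By (A), the set $\mathcal F_1$ is compact and has bounded width, so we may take $n$ large. Let $\eta:=n^{-1/p}\log^an$. A linear contraction $S$ does not increase entropy, so Dudley's inequality gives
$$w(S\mathcal F_1\cap\eta\mathbb B)\le C\int_0^\eta\sqrt{\mathcal H(u,\mathcal F_1)}\,du\le C_0\eta\sqrt n.\tag{4}$$
Let $P$ be the projection on the span of the centers of a finite $\eta$-covering of $\mathcal F_1$. Then $(I-P)\mathcal F_1$ has radius at most $\eta$, and by (4) it has width at most $C_0\eta\sqrt n$. Identify the range of $P$ with $\mathbb R^D$ and put $K:=(\sqrt n/\eta)P\mathcal F_1$.

Let $\mathcal S$ be the compact convex set of symmetric $D\times D$ matrices with $0\preceq S\preceq I$. Fix $S\in\mathcal S$. Let $R$ be the nearest point map of $SK$, and let $h$ be the support function of $SK\cap\sqrt n\,\mathbb B$. Then $\mathbb Eh(G)\le C_0n$ by (4), and ${\rm Var}\,h(G)\le n$. Since $SK$ is convex and contains $0$,
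$$\|R(g)\|^2\le\langle g,R(g)\rangle\le\max\{1,\|R(g)\|/\sqrt n\}\,h(g).$$
It follows that $\langle g,R(g)\rangle\le h(g)+h(g)^2/n$. Taking expectations,
$${\rm tr}\,J(SK)\le C_1n\qquad\text{for all }S\in\mathcal S.\tag{5}$$

Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,1]$. By compactness and uniqueness, the nearest point in $SK$ depends continuously on $S$. By dominated convergence, so does $J(SK)$. Brouwer's theorem gives an $S\in\mathcal S$ with
$$S=\chi(J),\qquad J:=J(SK).$$
Suppose that $v$ is an eigenvector of $J$ with eigenvalue at least $1/4$. Then $Sv=0$, so $v\perp SK$ and $v^TJv=\mathbb E\langle v,R(G)\rangle\langle v,G\rangle=0$, a contradiction. Thus $J\preceq I/4$, and Lemma 8.1 gives
$${\rm rad}(SK)\le Cn,\qquad w(SK)\le Cn\sqrt{\log n}.$$

Let $\mathcal V$ be spanned by the eigenvectors of $J$ with eigenvalue above $1/8$. By (5), $\dim\mathcal V\le8C_1n$. The projection $\Pi$ on $\mathbb R^D\ominus\mathcal V$ satisfies $\Pi=\Pi S$, so $\Pi K$ obeys the same two bounds as $SK$. Finally,
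$$\mathcal F_1^{\mathcal V^\perp}\subset(\eta/\sqrt n)\,\Pi K+(I-P)\mathcal F_1.$$
Since $\eta\sqrt n=n^{-1/W}\log^an$, the theorem follows. ∎

**Proof of Lemma 3.2.** Rescale so that ${\rm rad}(K)\le1/2$, and consider the part of $K$ inside a ball of radius $2\epsilon$. Its projection on $\mathcal W_L$ is covered by $9^{\dim\mathcal W_L}$ balls of radius $\epsilon/2$. Cover its projection on $\mathcal W_L^\perp$ at radius $\epsilon/2$ by Sudakov's inequality. This gives
$$\mathcal H(\epsilon,K)\le\mathcal H(2\epsilon,K)+C2^LL^\lambda\big(1+\epsilon^{-2}2^{-2L/p}L^{2\theta}\big).$$
For $\epsilon\le1/2$ choose $2^L\asymp\epsilon^{-p}\log^{p\theta}(1/\epsilon)$. The last term is then at most $C\epsilon^{-p}\log^{\lambda+p\theta}(1/\epsilon)$. Sum these inequalities over $\epsilon,2\epsilon,4\epsilon,\dots$ until the entropy vanishes. ∎

## 9. Proofs for the results of Section 4

We may replace $\Psi$ by $\Psi\cup(-\Psi)$.

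**Proof of Theorem 4.1.** By Remark 3.1, part (i) is part (ii) with $b=a$. So assume (B).

*Step 1: one factor.* For each $k\ge0$, condition (B) gives a space of dimension at most $C2^k$ that approximates $\Psi$ within $C2^{-k/W}(k+1)^b$. In case (ii), add to it the space of Theorem 3.1 with $n=2^{k+1}$. Let $\mathcal V_k$ be the sum of these spaces up to index $k$, and let $\mathcal V_{-1}:=\{0\}$. Let $P_k$ be the projection on $\mathcal V_k\ominus\mathcal V_{k-1}$. Then $\psi=\sum_kP_k\psi$ for $\psi\in\Psi$, and
$${\rm rank}\,P_k\le C2^k,\qquad{\rm rad}(P_k\Psi)\le C2^{-k/W}(k+1)^b.\tag{6}$$
In case (ii) we also have
$$w(P_k\Psi)\le C2^{-k/W}(k+1)^{a+1/2}.\tag{7}$$

For $L\ge1$ put $S_L:=\sum_{k\le L}2^{k/W}P_k$. In case (ii), summing (7) gives $w(S_L\Psi)\le CL^{a+3/2}$.

In case (iii), take a $2^{-L/p}$-net inside $\Psi$ with log-cardinality at most $CL^\beta$. We have ${\rm rad}(S_L\Psi)\le CL^{b+1/2}$, $\|S_L\|_{\rm op}\le2^{L/W}$ and ${\rm rank}\,S_L\le C2^L$. Hence
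$$w(S_L\Psi)\le CL^{b+1/2}L^{\beta/2}+C2^{-L/p}2^{L/W}2^{L/2}\le CL^{b+(1+\beta)/2}.$$
In both cases we have shown that
$$w(S_L\Psi)\le CL^{\theta-(d-1)b+1/2}.\tag{8}$$

*Step 2: one hyperbolic layer.* Write $|\mathbf k|:=k_1+\dots+k_d$ and
$$Q_L:=\sum_{|\mathbf k|=L}P_{k_1}\otimes\cdots\otimes P_{k_d}.$$
These are mutually orthogonal projections with ${\rm rank}\,Q_L\le C2^L(L+1)^{d-1}$, and $x=\sum_LQ_Lx$ for $x\in X_d$.

Suppose that $x,x'\in X_d$ differ only in the $i$-th factor. At most $(L+1)^{d-2}$ indices with $|\mathbf k|=L$ share a given value of $k_i$. So (6) gives
$$\begin{aligned}\|Q_L(x-x')\|^2&=\sum_{|\mathbf k|=L}\|P_{k_i}(\psi_i-\psi_i')\|^2\prod_{j\ne i}\|P_{k_j}\psi_j\|^2\\&\le\Delta_L^2\,\|S_L(\psi_i-\psi_i')\|^2,\end{aligned}$$
where $\Delta_L:=C2^{-L/W}L^{(d-1)b+(d-2)/2}$. Changing one factor at a time, we get for arbitrary $x,x'\in X_d$
$$\|Q_L(x-x')\|^2\le d\,\Delta_L^2\sum_{i=1}^d\|S_L(\psi_i-\psi_i')\|^2.$$
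The right side is the squared increment of the process $\sqrt d\,\Delta_L\sum_i\langle G_i,S_L\psi_i\rangle$, with independent standard Gaussian $G_i$. The Sudakov–Fernique inequality and (8) yield
$$w(Q_LX_d)\le d^{3/2}\Delta_L\,w(S_L\Psi)\le C2^{-L/W}L^{(d-1)/2+\theta}.$$

*Step 3: summing the layers.* Let $\mathcal W_L$ be the range of $Q_0+\dots+Q_L$. Its dimension is at most $C2^LL^{d-1}$, and
$$w(\mathcal F_d^{\mathcal W_L^\perp})\le\sum_{l>L}w(Q_lX_d)\le C2^{-L/W}L^{(d-1)/2+\theta}.$$
Apply Lemma 3.2 with $\lambda=d-1$. ∎

**Proof of Theorem 4.2.** Construct $P_k$ as above, so that (7) holds and ${\rm rad}(P_k\Psi)\le C2^{-k/W'}$. For an index $\mathbf k$, put $u:=\max_ik_i$ and $v:=|\mathbf k|-u$. The comparison of Step 2, applied to the single projection $P_{\mathbf k}:=P_{k_1}\otimes\cdots\otimes P_{k_d}$, gives
$$w(P_{\mathbf k}X_d)\le\sqrt d\sum_iw(P_{k_i}\Psi)\prod_{j\ne i}{\rm rad}(P_{k_j}\Psi)\le C(u+1)^{a+1/2}2^{-u/W-v/W'}.$$
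At most $d(v+1)^{d-2}$ indices share a given pair $(u,v)$. Fix $1<\rho<W/W'$, and let $\mathcal W_L$ be the sum of the ranges of those $P_{\mathbf k}$ with $u+\rho v\le L$. Then
$$\dim\mathcal W_L\le C2^L\sum_{v\ge0}(v+1)^{d-2}2^{-(\rho-1)v},$$
$$w(\mathcal F_d^{\mathcal W_L^\perp})\le C2^{-L/W}L^{a+1/2}\sum_{v\ge0}(v+1)^{d-2}2^{-v(1/W'-\rho/W)}.$$
Both series converge. Apply Lemma 3.2 with $\lambda=0$ and $\theta=a+1/2$. ∎

## 10. Proofs for the results of Sections 5 and 6

**Lemma 10.1.** *Let $K\subset\mathbb R^n$ be compact, symmetric and convex. Let $\xi,\xi'$ be independent and identically distributed in $K$, with $\|\xi\|^2=\nu>0$. Suppose that $\tau,C_0>0$ satisfy*
$$\mathbb E\big[\langle\xi,\xi'\rangle\sinh(\tau^2\langle\xi,\xi'\rangle)\big]\le C_0^2\tau^2\nu^2/n,\qquad2C_0(1+\tau\sqrt\nu)\le\sqrt n.$$
*Then $\mathcal H\big(\tau\nu/(8\sqrt n),K\big)\ge n/(128C_0^2)$.*

**Proof.** Multiplying by independent random signs, we may assume that $\xi$ is symmetric. Define
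$$\Lambda(g):=\mathbb E_\xi\,e^{\tau\langle\xi,g\rangle-\tau^2\nu/2},\qquad\Xi(g):=\mathbb E_\xi\big[\xi\,e^{\tau\langle\xi,g\rangle-\tau^2\nu/2}\big]\in\Lambda(g)K.$$
Put $\eta:=C_0\tau\nu/\sqrt n$. Gaussian integration and the symmetry of $\xi$ give
$$\mathbb E\langle\Xi(G),G\rangle=\tau\nu,\qquad\mathbb E\|\Xi(G)\|^2=\mathbb E\big[\langle\xi,\xi'\rangle e^{\tau^2\langle\xi,\xi'\rangle}\big]\le\eta^2.$$
Let $h$ be the support function of $K\cap\eta\mathbb B$, which is $\eta$-Lipschitz, and let $\omega:=\mathbb Eh(G)$. Since $\Xi\in(\Lambda+\|\Xi\|/\eta)(K\cap\eta\mathbb B)$,
$$\tau\nu\le\mathbb E[\Lambda(G)h(G)]+\eta^{-1}\mathbb E[\|\Xi(G)\|h(G)].$$
The first term equals $\mathbb Eh(G+\tau\xi)\le\omega+\eta\tau\sqrt\nu$. The second is at most $(\mathbb Eh(G)^2)^{1/2}\le\omega+\eta$. By the second hypothesis, it follows that $\omega\ge\tau\nu/4$.

Take a minimal covering of $K$ at radius $u:=\tau\nu/(8\sqrt n)$, and move each center to the nearest point of $\eta\mathbb B$. The new balls cover $K\cap\eta\mathbb B$, so
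$$\omega\le\eta\sqrt{2\mathcal H(u,K)}+u\sqrt n.$$
Hence $\sqrt{2\mathcal H(u,K)}\ge\sqrt n/(8C_0)$. ∎

**Proof of Theorem 5.1.** By the definition of $\theta_d$, we can choose $\sigma\in[0,2(a-b)]$ and $\kappa\in[0,1]$, with $\kappa\le\sigma$ if $d=2$, such that
$$\theta_d=db+(1+\sigma+\kappa)/2.$$
In particular $1+\sigma+\kappa\le\beta$.

*Step 1: the dictionary.* For $m=2,4,8,\dots$, put $s:=\lceil m^\sigma\rceil$, and let $\ell$ be the largest power of two not exceeding $m^{1-\kappa}$. Split the set of levels $I_m:=\{m+1,\dots,5m\}$ into groups of $\ell$ consecutive levels, and let $g(k)$ be the group of $k$. Take orthonormal vectors
$$e_{m,c,k,v},\qquad1\le c\le s,\quad k\in I_m,\quad v\in\{0,1\}^k.$$
A parameter $u$ consists of one string $u_{c,g}\in\{0,1\}^{5m}$ for every $c$ and every group $g$. Writing $|k$ for restriction to the first $k$ bits, define
$$\psi_{m,u}:=m^bs^{-1/p}\sum_{c=1}^s\sum_{k\in I_m}2^{-k/W}e_{m,c,k,\,u_{c,g(k)}|k}.$$
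Let $\Psi_m$ be the set of these vectors and $\Psi:=\bigcup_m\Psi_m$.

*Step 2: the conditions hold.* Call the coordinates with given $(m,k)$ a block. Its dimension is $D=s2^k$, and $\log D\asymp m$. So for each $i$, only boundedly many blocks have $D\in[2^i,2^{i+1})$. In such a block, $\psi_{m,u}$ has $s$ nonzero coordinates, each equal to $m^bD^{-1/W}s^{-1/2}$. Thus its Euclidean norm there is at most $CD^{-1/W}\log^bD$, and its $\ell_1$-norm is at most $CD^{-1/W}\log^aD$.

The blocks with $D\le n$ have total dimension at most $Cn$ and approximate $\Psi$ within $Cn^{-1/W}\log^bn$. This gives (B).

We have $\log|\Psi_m|\le Csm^2/\ell\le Cm^\beta$, and $\Psi_m\subset\epsilon\mathbb B$ when $m\ge C\log(1/\epsilon)$. This gives (C).

For (A), note that $\mathcal F_1$ lies in the product over the blocks of $\ell_1$-balls of radius $CD^{-1/W}\log^aD$. By Schütt's theorem [14], the unit $\ell_1$-ball of $\mathbb R^D$ is covered by at most $e^{Cz}$ Euclidean balls of radius
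$$C\sqrt{\log(eD/z)/z}\quad(0<z\le D),\qquad CD^{-1/2}e^{-z/D}\quad(z\ge D).$$
For $z<1$ a single ball suffices. Take $z=\sqrt{nD}$ for $D\le n$, and $z=n(n/D)^{1/W}$ for $D>n$. These numbers sum to at most $Cn$. The corresponding radii are at most $Cn^{-1/p}\log^aD$ times
$$(n/D)^{1/p}e^{-\sqrt{n/D}}\quad(D\le n),\qquad(n/D)^{1/(2W)}\sqrt{\log(eD/n)}\quad(D>n).$$
They sum to at most $Cn^{-1/p}\log^an$, which proves (A).

*Step 3: one layer of $\mathcal F_d$.* Given a large integer $L$, choose $m$ with $2dm\le L<4dm$. A *cell* is a pair $(\mathbf c,\mathbf k)\in\{1,\dots,s\}^d\times I_m^d$ with $|\mathbf k|=L$. The number of cells is $\nu\asymp s^dm^{d-1}$.

Each cell carries $2^L$ coordinates $\bigotimes_ie_{m,c_i,k_i,v_i}$. Project on the $n:=\nu2^L$ coordinates of all cells. The image of $\psi_{m,u^1}\otimes\cdots\otimes\psi_{m,u^d}$ is $\alpha\xi$, where
$$\alpha:=m^{db}s^{-d/p}2^{-L/W}$$
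and $\xi\in\{0,1\}^n$ has exactly one nonzero entry in each cell.

Choose all strings $u^i_{c,g}$ independently and uniformly, and let $\xi'$ be built from independent copies of them. Say that a cell *matches* if, for each $i$, the string $u^i_{c_i,g(k_i)}$ agrees with its copy in the first $k_i$ bits. This event has probability $2^{-L}$, and $Z:=\langle\xi,\xi'\rangle$ is the number of matching cells. Put
$$\tau^2:=\delta\,\frac{sm^2}{\ell\nu},$$
where $\delta>0$ is a small constant chosen below.

*Step 4: the second moment.* Condition on the event that a given cell $(\mathbf c,\mathbf k)$ matches, and call its $d$ strings special. Let $t_i$ be the number of levels above $k_i$, within the group of $k_i$, up to which the $i$-th special string still agrees with its copy. Let $y$ be the number of non-special strings that agree with their copies in the first $m$ bits.

Conditionally, $t_1,\dots,t_d,y$ are independent, and $\mathbb P(t_i\ge j)\le2^{-j}$. The variable $y$ is binomial, with at most $4dsm$ trials and success probability $2^{-m}$. The sum $t:=\sum_it_i$ satisfies $t+1\le d\ell$.

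Suppose that a matching cell $(\mathbf c',\mathbf k')$ uses only special strings. Then $\mathbf c'=\mathbf c$, and the numbers $k_i+t_i-k_i'$ are nonnegative with sum $t$. So there are at most $(t+1)^{d-1}$ such cells. Every other matching cell uses one of the $y$ strings, and each string is used by at most $\Delta:=\ell s^{d-1}(4m)^{d-2}$ cells. Therefore
$$Z\le(t+1)^{d-1}+y\Delta\le(t+1)^{d-1}(1+\Delta)^y.$$
Moreover,
$$\tau^2\Delta\le C\delta m,\qquad\tau^2\ell^{d-2}\le C\delta\,s^{1-d}(\ell/m)^{d-3}\le C\delta.$$
The last inequality holds for $d\ge3$ because $\ell\le m$, and for $d=2$ because $\kappa\le\sigma$.

For $\delta$ small we thus have $e^{\tau^2Z}\le2^{(t+1)/2+ym/4}$. For $m$ large we also have $1+\Delta\le2^{m/4}$. Consequently,
$$\mathbb E\big[Ze^{\tau^2Z}\mid(\mathbf c,\mathbf k)\text{ matches}\big]\le\mathbb E\big[(t+1)^{d-1}2^{(t+1)/2}\big]\,(1+2^{-m/2})^{4dsm}\le C.$$
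Summing over the cells and using $\sinh x\le xe^x$ for $x\ge0$,
$$\mathbb E[Z\sinh(\tau^2Z)]\le\tau^2\,\mathbb E[Z^2e^{\tau^2Z}]\le C\tau^2\nu2^{-L}=C\tau^2\nu^2/n.$$

*Step 5: conclusion.* The number $\tau\sqrt\nu$ is polynomial in $m$, whereas $n\ge2^L$. So for large $L$, Lemma 10.1 applies to the absolute convex hull of the values of $\xi$. It gives $\mathcal H(\epsilon_L,\mathcal F_d)\gtrsim n$ at
$$\epsilon_L:=\frac{\alpha\tau\nu}{8\sqrt n}\asymp(s^d2^L)^{-1/p}\,m^{db}\sqrt{sm^2/\ell}\asymp(s^d2^L)^{-1/p}m^{\theta_d}.$$
Since $m\asymp\log(1/\epsilon_L)$,
$$n\asymp s^d2^Lm^{d-1}\asymp\epsilon_L^{-p}\log^{d-1+p\theta_d}(1/\epsilon_L).$$
Finally, $\epsilon_L\to0$ and $\epsilon_{L+1}\asymp\epsilon_L$. By monotonicity of the entropy, the bound holds for all small $\epsilon$. ∎

**Proof of Corollary 6.1.** Take $p=1/r$, so that $1/W=r-1/2$. The set $\Psi^r$ is a product of $\ell_1$-balls of dimension $D=2^k$ and radius $D^{-1/W}$. Step 2 above shows that it satisfies (A) with $a=0$, and Theorem 4.1(i) gives the upper bound.

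For the lower bound, take $a=b=0$ and $\beta=2$, so that $\sigma=0$, $\kappa=1$ and $s=\ell=1$. For each $m$, the isometry $e_{m,1,k,v}\mapsto e_{k,v}$ maps $\Psi_m$ into $\Psi^r$. For a given $L$, Steps 3–5 use only one set $\Psi_m$. They therefore apply to $\Psi^r$ and give the lower bound with $\theta_d=1$. ∎

## References

[1] S. Artstein, V. Milman and S. J. Szarek. Duality of metric entropy. *Ann. of Math.* 159, 2004.

[2] D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

[3] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

[4] R. Blei, F. Gao and W. V. Li. Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* 135, 2007.

[5] B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60, 1999.

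[6] S. Chevet. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la géométrie des espaces de Banach*, École Polytechnique, 1977–78.

[7] T. Dunker, T. Kühn, M. Lifshits and W. Linde. Metric entropy of integration operators and small ball probabilities for the Brownian sheet. *J. Approx. Theory* 101, 1999.

[8] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27, 1999.

[11] E. Milman and Y. Yifrach. Regular random sections of convex bodies and the random quotient-of-subspace theorem. *J. Funct. Anal.* 281, 2021.

[12] G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

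[13] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[14] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.

[15] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[16] S. van de Geer. Entropy bounds for the absolute convex hull of tensors. arXiv preprint, February 2024.

[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
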